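# Consulting the Adversary Less: Optimal Fair Training over Feasible Demographics

Claude

*Autonomous unpublished manuscript*

## Abstract

When group memberships are missing, a model can be trained against an adversary that picks the worst labeling in a statistically feasible set. Dong and Cousins (2022) prove that, for convex $\lambda$-Lipschitz losses on a domain of diameter $R$, this takes polynomial time and $(\lambda R/\varepsilon)^2$ adversary calls. We improve the dependence on accuracy quadratically. Our contributions are: (1) a polynomial-time algorithm that needs only $O(\lambda R/(\varepsilon\sqrt\alpha))$ calls when each group holds at least an $\alpha$ fraction of the data, with no smoothness assumption, no logarithmic factor, and no dependence on dimension or sample size; (2) a version for every feasible set, which is never worse in order than the original bound; and (3) a lower bound that matches up to an absolute constant.

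## 1. Introduction

Fair learning usually needs demographic labels, and these are often unavailable. Dong and Cousins (2022) propose an alternative to imputing them. Auxiliary statistics define a feasible set of group labelings, and the learner minimizes the worst group risk over that set. Their main result (their Theorem 4.1) is that the projected subgradient method solves this problem to error $\varepsilon$ in polynomial time. With
$$\Gamma \doteq \lambda R/\varepsilon ,$$
it makes $\Gamma^2$ calls to an adversary, which solves one linear program per group on every call.

The rate $\Gamma^2$ is optimal for a convex function known only through subgradients. Here, however, the learner holds the individual losses and needs the adversary only to weight them. A group of substantial size also cannot put much weight on any one person.

This work determines how much these two facts help. Suppose that point $i$ never has weight above $b_i$ in any group's risk, and let $\kappa=\sum_i b_i$. If every group has frequency at least $\alpha$, we can take $\kappa=1/\alpha$. We show that the number of adversary calls needed is
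$$\Theta\big(\min\{\Gamma^2,\ \sqrt{\kappa}\,\Gamma\}\big).$$
The upper bound (Theorem 4.6) is attained by a randomized algorithm that is always correct and runs in expected polynomial time. The lower bound (Theorem 4.7) already holds for two groups and affine losses.

### 1.1. Related Work

**Learning Against a Worst-Case Oracle** Mazzetto et al. (2021) pair subgradient steps with a linear program adversary for uncertain class labels. In robust optimization, such an adversary is called a *pessimization oracle* (Mutapcic and Boyd, 2009), and online first-order methods use $O(\varepsilon^{-2})$ calls to it (Ho-Nguyen and Kılınç-Karzan, 2018). Cutting-plane methods (Vaidya, 1996) use $\tilde O(d)$ calls in dimension $d$. For general convex Lipschitz losses, we know of no earlier dimension-free bound below $\Gamma^2$, even with groups of constant frequency.

**Other Access Models** Carmon et al. (2021) and Carmon and Hausler (2022) reduce the number of *loss evaluations* for explicit uncertainty sets. Lan and Zhang (2022) obtain fast rates using proximal steps over the uncertainty set, a stronger operation than maximizing a linear function. Chakrabarti et al. (2023) solve smooth polyhedral games with $\tilde O(1/\varepsilon)$ best responses, with constants that depend on the conditioning of the polytopes. Our bound has no such dependence.

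**Nondual Convex Optimization** The closest rates are those of Bullins et al. (2026), who beat $\varepsilon^{-2}$ when the domain is small relative to the set of possible subgradients. For example, they obtain $\tilde O(1/\varepsilon)$ for Euclidean-Lipschitz functions on the $\ell_1$ ball. Martínez-Rubio and Guzmán (2026) attain their $\ell_p/\ell_q$ rates in polynomial time. For *affine* losses, our subgradients lie in an ellipsoid whose squared semi-axes sum to at most $\kappa\lambda^2$. That case belongs to the general framework of Bullins et al., and we do not claim the exponent there as a new phenomenon. For convex losses, the subgradients can fill the Euclidean ball even with one data point, and black-box theory gives only $\Gamma^2$. Overcoming this is the main work of the paper.

**Borrowed Techniques** Soft updates to a log-concave density around its centroid come from Paes Leme et al. (2022), whose guarantee is linear in $d$. Comparing a posterior with a Gaussian chosen in hindsight follows Kakade and Ng (2004). Our conversion of a forecast into a feasible model is in the spirit of Blackwell (1956) and Cutkosky and Orabona (2018). The lower bound adapts the hidden-sign functions of Nemirovski and Yudin (1983) and the sign-guessing argument of Braun et al. (2017).

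## 2. Considerations Around Adversary Calls

**Why Count Calls** With $m$ points and $g$ groups, a call solves $g$ linear programs in $O(mg)$ variables. If memberships must be integral, these become integer programs. If a data owner keeps the constraints private, each call is a round of communication. The adversary is also the only part of training that touches the constraints, so a bound on calls applies however they are represented.

**What Is Traded** We save calls by doing more local computation. That computation is nearly linear in $m$ and independent of the numbers of groups and constraints, but it includes more loss evaluations than the subgradient method uses. Our optimality claim concerns calls, among algorithms that reach the feasible set only through the adversary.

## 3. Approach

We fix the setting in section 3.1 and define the parameter $\kappa$ in section 3.2. Sections 3.3 and 3.4 give the idea of the method and an example.

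### 3.1. Preliminaries

Let $\Theta\subset\mathbb R^d$ be compact and convex with Euclidean diameter at most $R$, and let $\theta_0\in\Theta$ be given. Each of $m$ data points has a convex $\lambda$-Lipschitz loss $\ell_i(\theta)=\ell(h_\theta(x_i),y_i)$ on $\Theta$. We write $\boldsymbol\ell(\theta)\in\mathbb R^m$ for the vector of losses. Projections onto $\Theta$, loss values, and subgradients of norm at most $\lambda$ take $\mathrm{Poly}(d)$ time. Time counts real-number operations, including elementary functions and uniform and Gaussian draws.

The feasible set $\boldsymbol Z\subseteq\triangle_g^m$ is a nonempty polytope of fractional labelings with $c$ constraints. A labeling $\boldsymbol z$ and a group $j$ of positive mass define a probability vector $p_i=\boldsymbol z_{i,j}/\sum_k\boldsymbol z_{k,j}$. Let $\mathcal P$ be the set of these vectors. The worst feasible Rawlsian risk is
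$$F(\theta)\doteq\max_{p\in\mathcal P}\ \langle p,\boldsymbol\ell(\theta)\rangle. \tag{1}$$
An *adversary call* at $\theta$ returns a maximizer $p$. Dong and Cousins (2022, section 4.2) implement it with $g$ linear programs.

| Method | Adversary calls |
|---|---|
| Projected subgradient (Dong and Cousins, 2022) | $O(\Gamma^2)$ |
| Cutting planes (Vaidya, 1996) | $\tilde O(d)$ |
| This work, upper and lower bounds | $\Theta(\min\{\Gamma^2,\sqrt\kappa\,\Gamma\})$ |

Table 1. Calls needed to minimize (1) to error $\varepsilon$. The lower bound holds once $d$ and $m$ are of the order of the bound.

### 3.2. Capping the Group Weights

Positive numbers $b_1,\dots,b_m$ are *caps* if $p_i\le b_i$ for all $p\in\mathcal P$ and all $i$. Define
$$\kappa\doteq\sum_i b_i\ge1,\qquad \mathcal Q\doteq\{q\in\triangle_m: q_i\le b_i\text{ for all }i\}\supseteq\mathcal P .$$
The choice $b_i=1$ is always valid, so caps impose no restriction on $\boldsymbol Z$. If all feasible groups have mass at least $\alpha m$, then $b_i=1/(\alpha m)$ is valid and $\kappa=1/\alpha$. Linear functions can be maximized over $\mathcal Q$ by sorting, without the adversary.

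### 3.3. Interpreting the Method

The learner forecasts the loss vector of an optimal model, finds parameters whose losses exceed the forecast as little as possible, and submits them. Unless those parameters are nearly optimal, the reply exposes an error in the forecast.

Forecasts are built from affine lower bounds on the losses. If these never changed, the errors would be confined to a thin ellipsoid, and a centroid method would learn quickly. For nonlinear losses they must change. We keep a ledger for each point that allows changes only at geometrically spaced times, while paying for the gap between the loss and its lower bound. A point whose ledger may be too small carries a price that covers the cost instead.

### 3.4. Example

Suppose auxiliary data certify that every group makes up at least 5% of the sample, so $\kappa=20$. Any number of further constraints, on income or location for instance, may be added without increasing $\kappa$. At accuracy $\varepsilon=\lambda R/\sqrt m$, the usual scale of sampling error, the subgradient method makes $m$ calls. Our method makes $O(\sqrt m)$.

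## 4. Model

Section 4.1 develops two subroutines that need no adversary. Section 4.2 defines and analyzes the learner. The training guarantee is in section 4.3 and the lower bound is in section 4.4.

### 4.1. Objective and Local Computations

In sections 4.1 and 4.2 we rescale so that $\lambda=R=1$, and we assume $\kappa\varepsilon^2\le1$. Put $\tau=\varepsilon/4$.

A *minorant* for point $i$ is an affine function $a:\mathbb R^d\to\mathbb R$ with $\|\nabla a\|\le1$ and $a\le\ell_i$ on $\Theta$. The set $\mathcal A_i$ of minorants is convex and contains the tangent planes given by the subgradient oracle.

**Lemma 4.1 (Local Computations).** Each of the following takes $O(\varepsilon^{-2})$ projected subgradient steps and no adversary call.

(a) Given $i$ and $\omega\in\mathbb R^d$, find $a\in\mathcal A_i$ such that $a'(\omega)\le a(\omega)+\tau$ for all $a'\in\mathcal A_i$.

(b) Given $u\in\mathbb R^m$, find $\theta\in\Theta$, $q\in\mathcal Q$ and $w_i\in\mathcal A_i$ such that
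$$\langle p,\boldsymbol\ell(\theta)-u\rangle\le\sum_i q_i\big(w_i(\theta')-u_i\big)+\tau\qquad\text{for all }p\in\mathcal Q,\ \theta'\in\Theta. \tag{2}$$

*Proof.* Take $n=\lceil4/\tau^2\rceil$ projected steps of size $1/(2\sqrt n)$, with gradient vectors $y^k$ of norm at most 2. The standard telescoping bound on the iterates $\theta^k$ gives
$$\frac1n\sum_k\langle y^k,\theta^k-\theta'\rangle\le\frac2{\sqrt n}\le\tau\qquad\text{for all }\theta'\in\Theta. \tag{3}$$
Let $L_i^k$ be the tangent plane of $\ell_i$ at $\theta^k$.

(a) Let $f(\theta)=\ell_i(\theta)+\|\theta-\omega\|$. Let $\nu^k$ be the unit vector along $\theta^k-\omega$, or zero if $\theta^k=\omega$. Use $y^k=\nabla L_i^k+\nu^k$. Then
$$f(\theta^k)=L_i^k(\theta')+\langle\nu^k,\theta'-\omega\rangle+\langle y^k,\theta^k-\theta'\rangle .$$
Write $\bar f$ and $\bar\nu$ for the averages of $f(\theta^k)$ and $\nu^k$. By (3), the function $a(\cdot)=\bar f-\tau-\langle\bar\nu,\cdot-\omega\rangle$ lies in $\mathcal A_i$. Any $a'\in\mathcal A_i$ satisfies $a'(\omega)\le a'(\theta^k)+\|\theta^k-\omega\|\le f(\theta^k)$ for every $k$. Hence $a'(\omega)\le\bar f=a(\omega)+\tau$.

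(b) Let $q^k$ maximize $\langle\cdot,\boldsymbol\ell(\theta^k)-u\rangle$ over $\mathcal Q$, and use $y^k=\sum_iq_i^k\nabla L_i^k$. Let $\theta$ and $q$ be the averages of $\theta^k$ and $q^k$. Let $w_i$ be the average of the $L_i^k$ with weights proportional to $q_i^k$, or $L_i^1$ if $q_i=0$. By convexity,
$$\langle p,\boldsymbol\ell(\theta)-u\rangle\le\frac1n\sum_k\langle q^k,\boldsymbol\ell(\theta^k)-u\rangle=\sum_iq_i\big(w_i(\theta')-u_i\big)+\frac1n\sum_k\langle y^k,\theta^k-\theta'\rangle .$$
Now apply (3). □

### 4.2. Defining the Learner

**Parameters** Set
$$\gamma=\frac1{40},\quad\beta=\frac{\gamma}{1000},\quad\beta'=\frac{\gamma\beta}{12},\quad\bar\eta=\frac\beta\varepsilon,\quad T_0=\frac{\sqrt\kappa}{\varepsilon},\quad s=\frac1{\sqrt{T_0}} .$$
Note that $1\le\kappa\le T_0$. The learner runs for $T=\lceil C_\star T_0\rceil$ rounds, where $C_\star$ is an absolute constant fixed in section 4.3. Let
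$$\psi(x)\doteq x-\gamma|x| .$$
This function is increasing, concave, 2-Lipschitz and positively homogeneous. In particular it is superadditive.

**The Density** Round $t$ produces a center $\omega_t$, a direction $v_t$ and a step $\eta_t\in(0,\bar\eta]$. Let $f_1$ be the density of $\mathcal N(\theta_0,s^2I)$ on $\mathbb R^d$, and let
$$f_{t+1}(\omega)=f_t(\omega)\exp\big(\eta_t\,\psi(\langle v_t,\omega_t-\omega\rangle)\big). \tag{4}$$
Put $N_t=\int f_t$ and $\pi_t=f_t/N_t$. Each $\pi_t$ is log-concave.

**Prices** Round $t$ also produces $p_t,q_t\in\mathcal Q$. Define normalized weights in $[0,1]$, and their totals over earlier rounds, by
$$\hat p_{t,i}=\frac{\eta_tp_{t,i}}{\bar\eta b_i},\quad\hat q_{t,i}=\frac{\eta_tq_{t,i}}{\bar\eta b_i},\quad P_{t,i}=\sum_{k<t}\hat p_{k,i},\quad Q_{t,i}=\sum_{k<t}\hat q_{k,i},\quad W_{t,i}=P_{t,i}+Q_{t,i}.$$
The *price* of point $i$ is
$$r_{t,i}=s\exp\big(8+Q_{t,i}/9-P_{t,i}\big). \tag{5}$$
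The point is *free* in round $t$ if $r_{t,i}\ge s$, and *frozen* otherwise.

**Ledgers** The ledger of point $i$ is an initially empty list of entries, each a minorant in $\mathcal A_i$ with a mass. At most one entry is *active*, and the active mass is 0 if none is. A *refresh* replaces the list by a single active entry, consisting of the mass-weighted average minorant and the total mass.

**Algorithm 1** Fair Training with Loss Forecasts

For $t=1,\dots,T$:

1. Compute estimates $\omega_t$ and $\hat C_t\succeq0$ of the mean and covariance of $\pi_t$.
2. For each free $i$, obtain $a_{t,i}$ from Lemma 4.1(a) at $\omega_t$. For each frozen $i$, refresh its ledger if the active mass is below 2, then let $a_{t,i}$ be the active minorant.
3. Form the forecast $u_{t,i}=a_{t,i}(\omega_t)+r_{t,i}$. Obtain $\theta_t$, $q_t$ and $w_{t,i}$ from Lemma 4.1(b) with $u=u_t$.
4. **Call the adversary** at $\theta_t$ to obtain $p_t$.
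5. Let $a'_{t,i}=w_{t,i}$ for free $i$, and $a'_{t,i}=a_{t,i}$ for frozen $i$. Set
$$v_t=\sum_i\big(p_{t,i}\nabla a_{t,i}-q_{t,i}\nabla a'_{t,i}\big),\qquad\eta_t=\frac{\beta}{\varepsilon+(v_t^\top\hat C_tv_t)^{1/2}} .$$
6. Update the density by (4). For every $i$, append the entry $a_{t,i}$ with mass $(1-\gamma)\hat p_{t,i}$. For frozen $i$, also append $w_{t,i}$ with mass $(1-\gamma)\hat q_{t,i}$, and deduct $(1+\gamma)\hat q_{t,i}$ from the active entry.

Return the iterate $\hat\theta$ with the least value $F(\theta_t)=\langle p_t,\boldsymbol\ell(\theta_t)\rangle$.

We always have $\|v_t\|\le2$. Split $v_t=v_t^{\rm free}+v_t^{\rm frozen}$ according to the status of $i$. For $M\succeq0$, write $\|v\|_{[M]}=(v^\top(I+M)^{-1}v)^{1/2}\le\|v\|$.

**Lemma 4.2 (Solvent Ledgers).** Every refresh acts on a ledger of positive mass, and no mass becomes negative. If point $i$ is refreshed in rounds $t<t'$, then $W_{t',i}\ge\frac{81}{80}W_{t,i}$.

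*Proof.* Drop the index $i$. Refreshes preserve total mass, so the total before round $t$ is at least $(1-\gamma)P_t-2\gamma Q_t$. If the point is frozen, (5) gives $P_t>8+Q_t/9$. The total is then at least
$$(1-19\gamma)P_t\ge P_t/2\ge\max\{4,\ W_t/20\}.$$
So after step 2 of a frozen round, the active mass is at least 2, which covers the deduction in step 6.

A refresh in round $t$ leaves active mass $I\ge\max\{4,W_t/20\}$. Before the next refresh, more than $I-2\ge I/2\ge W_t/40$ must be deducted. Each deduction is at most $2\hat q$, so $Q$ grows by at least $W_t/80$. □

For a comparator $\theta^*\in\Theta$, put $\xi_t=\langle v_t,\omega_t-\theta^*\rangle$. The next lemma shows that if $\theta^*$ beats every iterate, the updates (4) increase $f_t(\theta^*)$ in aggregate.

**Lemma 4.3 (Accumulated Margin).** Suppose that
$$\langle p_t,\boldsymbol\ell(\theta_t)-\boldsymbol\ell(\theta^*)\rangle\ge\varepsilon\qquad\text{for all }t\le T. \tag{6}$$
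Then
$$\sum_t\eta_t\psi(\xi_t)\ \ge\ \frac\varepsilon4\sum_t\eta_t+\gamma s\sum_t\eta_t\|v_t^{\rm free}\|-4e^8s\bar\eta\kappa .$$

*Proof.* For $a\in\mathcal A_i$, define the slack $\delta_i(a)=\ell_i(\theta^*)-a(\theta^*)\ge0$.

*One round.* Fix $t$ and drop it from the notation. We have $a_i(\omega)=u_i-r_i$. We also have $a_i'(\omega)\le u_i-r_i+\tau$, by Lemma 4.1(a) for free points and trivially for frozen points. Finally, $a_i'(\theta^*)=w_i(\theta^*)+\delta_i(w_i)-\delta_i(a_i')$. Therefore
$$\begin{aligned}\xi&=\sum_ip_i\big(a_i(\omega)-a_i(\theta^*)\big)-\sum_iq_i\big(a_i'(\omega)-a_i'(\theta^*)\big)\\&\ge\Big[\langle p,u-\boldsymbol\ell(\theta^*)\rangle+\sum_iq_i\big(w_i(\theta^*)-u_i\big)-\tau\Big]\\&\qquad+\sum_i\Big((q_i-p_i)r_i+p_i\delta_i(a_i)+q_i\big(\delta_i(w_i)-\delta_i(a_i')\big)\Big).\end{aligned}$$
By (2) and (6), the bracket is at least $\varepsilon-2\tau=\varepsilon/2$. The difference $\delta_i(w_i)-\delta_i(a_i')$ vanishes for free points. Monotonicity and superadditivity of $\psi$ give
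$$\eta_t\psi(\xi_t)\ge\frac\varepsilon4\eta_t+\bar\eta\sum_ib_i\,(D_{t,i}+E_{t,i}), \tag{7}$$
where
$$\begin{aligned}D_{t,i}&=\big((1-\gamma)\hat q_{t,i}-(1+\gamma)\hat p_{t,i}\big)r_{t,i},\\E_{t,i}&=(1-\gamma)\hat p_{t,i}\,\delta_i(a_{t,i})+\mathbf 1\{i\text{ frozen}\}\,\hat q_{t,i}\big((1-\gamma)\delta_i(w_{t,i})-(1+\gamma)\delta_i(a_{t,i})\big).\end{aligned}$$

*Ledger terms.* Define the value of a ledger as the sum of mass times slack over its entries. A refresh preserves this value, because slack is affine in the minorant. Step 6 changes it by exactly $E_{t,i}$. The value starts at zero and is nonnegative by Lemma 4.2. Thus $\sum_tE_{t,i}\ge0$.

*Price terms.* For $\hat p,\hat q\in[0,1]$,
$$e^{\hat q/9-\hat p}\le(1+\hat q/8)(1-\hat p/2)\le1+\hat q/8-\hat p/2 .$$
So $4(r_{t+1,i}-r_{t,i})\le(\hat q_{t,i}/2-2\hat p_{t,i})r_{t,i}$, and hence
$$D_{t,i}\ge4(r_{t+1,i}-r_{t,i})+\gamma(\hat p_{t,i}+\hat q_{t,i})r_{t,i}.$$
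Summed over $t$, the first term is at least $-4r_{1,i}=-4e^8s$. For the second term, free points have $r_{t,i}\ge s$, so
$$\bar\eta\sum_ib_i\,\gamma(\hat p_{t,i}+\hat q_{t,i})r_{t,i}\ge\gamma s\eta_t\sum_{i\text{ free}}(p_{t,i}+q_{t,i})\ge\gamma s\eta_t\|v_t^{\rm free}\| .$$
Summing (7) over $t$ proves the lemma. □

Let $\mu_t$ and $C_t$ be the true mean and covariance of $\pi_t$. Call a run *accurate* if, for all $t\le T$,
$$\|\omega_t-\mu_t\|\le\varepsilon/20,\qquad\|\hat C_t-C_t\|_{\rm op}\le\varepsilon^2/16. \tag{8}$$
We use three standard facts (Lovász and Vempala, 2007, section 5). Linear images of log-concave distributions are log-concave. A real log-concave variable $Y$ with mean 0 and variance 1 has density at most 1. It also satisfies $\mathbb P(|Y|>y)\le e^{1-y}$. Integrating the last two bounds gives
$$\mathbb E|Y|\ge\tfrac14,\qquad\mathbb E\big[Y^2e^{|Y|/2}\big]\le16e<44. \tag{9}$$

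**Lemma 4.4 (Density Bound).** In an accurate run, for every $\theta^*\in\Theta$ and every $M\succeq0$,
$$\beta'T+\sum_t\eta_t\Big(\psi(\xi_t)-\frac\varepsilon4\Big)\le\gamma s\sum_t\eta_t\|v_t\|_{[M]}+\frac1{2s^2}+\frac{\operatorname{tr}M}2 .$$
Both $\theta^*$ and $M$ may depend on the whole run.

*Proof.* We bound $\ln N_{T+1}$ from both sides. Let $\rho_t=(v_t^\top C_tv_t)^{1/2}$. By (8) and $\|v_t\|\le2$, it differs from $(v_t^\top\hat C_tv_t)^{1/2}$ by at most $\varepsilon/2$. Hence
$$\eta_t\rho_t\le\beta,\qquad\eta_t(\varepsilon+\rho_t)\ge2\beta/3. \tag{10}$$

*Upper bound.* If $v_t\ne0$, then under $\omega\sim\pi_t$ we can write $\langle v_t,\mu_t-\omega\rangle=\rho_tY$ with $Y$ as in (9). Use $e^x\le1+x+x^2e^{|x|}/2$ and $|\psi(Y)|\le2|Y|$, together with (9) and (10):
$$\mathbb E_{\pi_t}e^{\eta_t\psi(\langle v_t,\mu_t-\omega\rangle)}\le1-\frac{\gamma\eta_t\rho_t}4+88\eta_t^2\rho_t^2\le1-\frac{\gamma\eta_t\rho_t}8 .$$
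This is trivial if $v_t=0$. Replacing $\mu_t$ by $\omega_t$ changes the value of $\psi$ by at most $\varepsilon/5$. Since $N_1=1$ and $\gamma/8\le1/20$,
$$\ln N_{T+1}\le\sum_t\eta_t\Big(\frac\varepsilon5-\frac{\gamma\rho_t}8\Big)\le\frac\varepsilon4\sum_t\eta_t-\frac\gamma8\sum_t\eta_t(\varepsilon+\rho_t)\le\frac\varepsilon4\sum_t\eta_t-\beta'T .$$

*Lower bound.* Let $\nu=\mathcal N(\theta^*,s^2(I+M)^{-1})$. Jensen's inequality gives
$$\ln N_{T+1}\ge\sum_t\eta_t\,\mathbb E_\nu\,\psi(\langle v_t,\omega_t-\omega\rangle)-\mathrm{KL}(\nu\,\|\,\pi_1).$$
Under $\nu$, the argument of $\psi$ has mean $\xi_t$ and standard deviation $s\|v_t\|_{[M]}$. So the expectation is at least $\psi(\xi_t)-\gamma s\|v_t\|_{[M]}$. Also,
$$\mathrm{KL}(\nu\,\|\,\pi_1)=\frac{\|\theta^*-\theta_0\|^2}{2s^2}+\frac{\operatorname{tr}[(I+M)^{-1}]-d+\ln\det(I+M)}2\le\frac1{2s^2}+\frac{\operatorname{tr}M}2 .$$
Comparing the two bounds finishes the proof. □

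Because refreshes are rare, one matrix of small trace controls all the frozen directions.

**Lemma 4.5 (Frozen Directions).** For every run there is $M\succeq0$ with $\operatorname{tr}M\le\beta'T$ and
$$\sum_t\eta_t\|v_t^{\rm frozen}\|_{[M]}\le163\,\bar\eta\sqrt{2\kappa T/\beta'} .$$

*Proof.* A *spell* of point $i$ is the interval of rounds from one refresh until just before the next, or through round $T$ if there is no next one. Every round in which $i$ is frozen lies in a spell. If there are no spells, take $M=0$.

For a spell $J$ of point $i$ with last round $t$, let $a_J$ be its active minorant, $b_J=b_i$, and $W_J=W_{t+1,i}>0$. By Lemma 4.2, the values $W_J$ for all but the last spell of $i$ grow by factors of at least $81/80$. All of them, including the last, are at most $W_{T+1,i}$. Since $1-\sqrt{80/81}\ge1/162$, the sum of $\sqrt{W_J}$ over the spells of $i$ is at most $163\sqrt{W_{T+1,i}}$.

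We have $\sum_ib_iW_{T+1,i}=2\sum_t\eta_t/\bar\eta\le2T$. So Cauchy–Schwarz, summing over the spells of all points, gives
$$S\doteq\sum_Jb_J\sqrt{W_J}\le163\sum_ib_i\sqrt{W_{T+1,i}}\le163\sqrt{2\kappa T}.$$
Define
$$M=\frac{\beta'T}S\sum_Jb_J\sqrt{W_J}\ \nabla a_J\nabla a_J^\top ,$$
so that $\operatorname{tr}M\le\beta'T$.

For a point $i$ frozen in round $t$, let $J=J(t,i)$ be its current spell. Then
$$\eta_tv_t^{\rm frozen}=\bar\eta\sum_{i\text{ frozen}}b_i(\hat p_{t,i}-\hat q_{t,i})\nabla a_J .$$
For any $y\in\mathbb R^d$, Cauchy–Schwarz gives
$$\langle\eta_tv_t^{\rm frozen},y\rangle^2\le\frac{\bar\eta^2S}{\beta'T}\,H_t\ y^\top My,\qquad H_t\doteq\sum_{i\text{ frozen}}\frac{b_i(\hat p_{t,i}-\hat q_{t,i})^2}{\sqrt{W_J}} .$$
Maximizing over $y^\top(I+M)y\le1$ shows that $\eta_t^2\|v_t^{\rm frozen}\|_{[M]}^2\le\bar\eta^2SH_t/(\beta'T)$.

Within a spell $J$, we have $\sum_t(\hat p_{t,i}-\hat q_{t,i})^2\le\sum_t(\hat p_{t,i}+\hat q_{t,i})\le W_J$. Hence $\sum_tH_t\le S$. A last application of Cauchy–Schwarz, over $t$, yields $\sum_t\eta_t\|v_t^{\rm frozen}\|_{[M]}\le\bar\eta S/\sqrt{\beta'}$. □

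### 4.3. Fair Learning with Few Adversary Calls

We now combine the lemmas, and add a final test so that sampling error can never produce an incorrect output.

**Theorem 4.6 (Optimal Adversarial Training).** In the setting of section 3.1, suppose that caps with sum $\kappa$ are given and that $\Gamma=\lambda R/\varepsilon\ge1$. There is a randomized algorithm, accessing $\boldsymbol Z$ only through the adversary, that always returns $\hat\theta\in\Theta$ with
$$F(\hat\theta)-\min_{\theta\in\Theta}F(\theta)\le\varepsilon .$$
Its expected number of adversary calls is
$$O\big(\min\{\Gamma^2,\ \sqrt\kappa\,\Gamma\}\big),$$
with an absolute implied constant. Its other work takes expected time $m\log(2m)\cdot\mathrm{Poly}(d,\Gamma)$.

In particular, if every feasible group has frequency at least a known $\alpha$, then $O(\lambda R/(\varepsilon\sqrt\alpha))$ calls suffice. With the linear program adversary, the expected total time is polynomial.

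*Proof.* Rescale so that $\lambda=R=1$. A reply $p$ at $\theta$ gives the subgradient $\sum_ip_i\nabla\ell_i(\theta)$ of $F$, so the projected subgradient method needs $O(\varepsilon^{-2})$ calls. We use it if $\kappa\varepsilon^2>1$. Assume from now on that $\kappa\varepsilon^2\le1$. It suffices to reach error $5\varepsilon/4$, since we may then replace $\varepsilon$ by $4\varepsilon/5$.

*Number of rounds.* Consider an accurate run of Algorithm 1, and suppose some $\theta^*\in\Theta$ satisfies (6). Take $M$ from Lemma 4.5. Combine Lemmas 4.3 and 4.4, using
$$\|v_t\|_{[M]}\le\|v_t^{\rm free}\|+\|v_t^{\rm frozen}\|_{[M]} .$$
The free terms cancel, leaving
$$\beta'T\le4e^8s\bar\eta\kappa+\frac1{2s^2}+\frac{\beta'T}2+163\,\gamma s\bar\eta\sqrt{2\kappa T/\beta'} .$$
Here $s^{-2}=T_0$ and $s\bar\eta\sqrt\kappa=\beta\sqrt{T_0}$. Since $\kappa\le T_0$, also $s\bar\eta\kappa\le\beta T_0$. Therefore
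$$\frac{\beta'}2\cdot\frac T{T_0}\le4e^8\beta+\frac12+163\,\gamma\beta\sqrt{\frac2{\beta'}}\sqrt{\frac T{T_0}} .$$
Fix the absolute constant $C_\star$ so that this fails whenever $T/T_0\ge C_\star$. Then no $\theta^*$ satisfies (6). Writing $G(\theta)=\max_{t\le T}\langle p_t,\boldsymbol\ell(\theta)\rangle\le F(\theta)$, every accurate run has
$$F(\hat\theta)\le G(\theta)+\varepsilon\qquad\text{for all }\theta\in\Theta. \tag{11}$$

*Estimating moments.* We use the following case of Gopi et al. (2022, Theorem 2.3). Let $V$ be convex and $L$-Lipschitz on $\mathbb R^d$. The density proportional to $\exp(-V(\omega)-\|\omega-\theta_0\|^2/(2s^2))$ can be sampled within total variation $\zeta$, using an expected $\mathrm{Poly}(d,Ls,\log(1/\zeta))$ operations and evaluations of $V$.

By (4), each $\pi_t$ has this form, with $L\le4T\bar\eta$ and evaluation time $O(Td)$. Its covariance is at most $s^2I\preceq I$ (Brascamp and Lieb, 1976). By the tail bound preceding (9), its centered coordinates have fourth moments $O(1)$.

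Since $T=O(\varepsilon^{-2})$, Chebyshev's inequality shows that the empirical mean and covariance of $\mathrm{Poly}(d,1/\varepsilon)$ exact samples satisfy (8) in round $t$, except with probability $\varepsilon^2/(2T)$. Choose $\zeta$ so that the approximate samples can be coupled to exact ones, except with the same probability. These bounds hold conditionally on any history. So the run is accurate with probability at least $1-\varepsilon^2$.

*Removing the failure probability.* The learner can evaluate $G$ and its subgradients without the adversary. It uses the subgradient method to find $\theta'$ with $G(\theta')\le\min_\Theta G+\varepsilon/4$, and accepts $\hat\theta$ if $F(\hat\theta)\le G(\theta')+\varepsilon$. An accepted output has error at most $5\varepsilon/4$, because $G\le F$. By (11), every accurate run is accepted.

On rejection, the learner runs the subgradient method on $F$. This adds at most $\varepsilon^2\cdot O(\varepsilon^{-2})=O(1)$ calls in expectation. The expected total is $T+O(1)=O(\sqrt\kappa/\varepsilon)$.

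*Time.* Each of the $O(\varepsilon^{-2})$ rounds uses Lemma 4.1(a) at most $m$ times and Lemma 4.1(b) once. Each step of the latter sorts $m$ numbers. A ledger holds $O(T)$ affine functions, and sampling does not depend on $m$. Together with the final test, this gives the stated time. □

The proof uses nothing about $\mathcal P$ except that it lies in $\mathcal Q$ and that the adversary maximizes over it. The call bound therefore also holds for integral labelings, for nonlinear constraints, and for distributionally robust optimization over any compact $\mathcal P\subseteq\mathcal Q$.

### 4.4. Constructing Hard Feasible Sets

**Theorem 4.7 (Matching Lower Bound).** Let $\kappa\ge4$ and $\Gamma\ge4$. There are fixed nonnegative affine $\lambda$-Lipschitz losses on a ball of diameter $R$, and a family of feasible polytopes with two groups of frequency at least $1/\kappa$, for which the following holds. Any randomized algorithm that accesses the polytope only through an adversary, and always has probability at least $2/3$ of returning an $\varepsilon$-optimal point, makes
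$$\Omega\big(\min\{\Gamma^2,\sqrt\kappa\,\Gamma\}\big)$$
expected calls on some member of the family. This remains true if it may submit arbitrary loss vectors and is shown the full maximizing labeling.

*Proof.* Let $h=\min\{\lfloor\kappa/4\rfloor,\lfloor\Gamma^2/16\rfloor\}\ge1$. Let $B\ge2$ be the largest power of two with $(B-1)\sqrt h\le\Gamma/4$, and set $d=h(B-1)$. By maximality of $B$ and $2B-1\le3(B-1)$,
$$d>\sqrt h\,\Gamma/12=\Omega\big(\min\{\Gamma^2,\sqrt\kappa\,\Gamma\}\big).$$

*The instances.* Let $\Theta$ be the centered ball of radius $R/2$, with coordinates indexed by $(k,j)\in[h]\times[B-1]$. Let $\chi_1,\dots,\chi_{B-1}\in\{\pm1\}^B$ be the nonconstant rows of a Sylvester–Hadamard matrix. For $(k,i)\in[h]\times[B]$, create a point with loss
$$\ell_{k,i}(\theta)=4\lambda R+\frac\lambda{\sqrt{B-1}}\sum_j\chi_j(i)\,\theta_{k,j}\ \in\ \big[\tfrac72\lambda R,\ \tfrac92\lambda R\big].$$
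Add $hB$ points of loss zero, so that $m=2hB\le4d$.

The labeling $\boldsymbol z^{k,j,\pm}$ puts the points $(k,i)$ with $\chi_j(i)=\pm1$ in group 1, and all other points in group 2. For $\sigma\in\{\pm1\}^d$, let $\boldsymbol Z_\sigma$ be the convex hull of the $d$ labelings $\boldsymbol z^{k,j,\sigma_{k,j}}$. Throughout $\boldsymbol Z_\sigma$, group 1 is the smaller group and has frequency $1/(4h)\ge1/\kappa$. Since group masses are constant, both risks are linear in the labeling, and are maximized at vertices.

At least half of group 2 has loss zero, so its risk is at most $\frac94\lambda R$ and is never the maximum. Orthogonality of the rows then gives
$$F_\sigma(\theta)=4\lambda R+\frac\lambda{\sqrt{B-1}}\max_{k,j}\sigma_{k,j}\theta_{k,j},\qquad\min_\Theta F_\sigma=4\lambda R-\frac{\lambda R}{2(B-1)\sqrt h}\le4\lambda R-2\varepsilon .$$
An $\varepsilon$-optimal point therefore has $\sigma_{k,j}\theta_{k,j}<0$ in every coordinate, and so determines $\sigma$.

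*Information per call.* Draw $\sigma$ uniformly. Given a loss vector, the adversary sorts all pairs of a labeling $\boldsymbol z^{k,j,\pm}$ and a group by decreasing risk, breaking ties in a fixed order. It walks down the list, inspecting signs as needed, and returns the first pair whose sign agrees with $\sigma$. This is a valid reply.

Each newly inspected sign ends the current walk with probability $1/2$, conditionally on the past. So the expected number of signs ever inspected is at most twice the expected number of calls.

Given the algorithm's randomness and all the inspections, the remaining signs are uniform. If any remains, the algorithm succeeds with probability at most $1/2$. Success probability $2/3$ thus requires that all $d$ signs be inspected with probability at least $1/3$. The expected number of calls, averaged over $\sigma$, is then at least $d/6$. □

## 5. Discussion

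A lower bound on group representation changes the complexity of adversarial fair training. When groups have frequency at least $\alpha$, the quadratic number of calls in Dong and Cousins (2022) is optimal in the worst case only at coarse accuracies, $\varepsilon\gtrsim\lambda R\sqrt\alpha$. At finer accuracies the optimal number is of order $\lambda R/(\varepsilon\sqrt\alpha)$. Since the lower bound uses affine losses, arbitrary nonsmooth convex losses cost at most a constant factor more calls than affine ones in the worst case.

The result has practical limits. The constant $C_\star$ from our proof is very large, and we have not tried to reduce it. Algorithm 1 uses $O(m\sqrt\kappa\,\Gamma^3)$ loss evaluations, so it saves total time only when the adversary dominates the cost. We leave open whether the same call bound can be reached in deterministic polynomial time, and whether it can be reached with $O(m\Gamma^2)$ loss evaluations.
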